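# Plug-and-Play Flow Matching with Rough Priors: An Onsager-Type Threshold for the Continuous Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** PnP-Flow restores an image by alternating a data step, a renoising step and a flow matching denoiser. Its continuous limit has been derived formally and analyzed for Lipschitz velocity fields. We ask how regular the prior must be for the algorithm to have the expected limit. For the exact velocity field, the critical Hölder exponent is $1/3$. Above it, PnP-Flow converges on its diffusive time scale to a Langevin diffusion, although the score may be only a distribution. Below it, an arbitrarily small perturbation of a smooth prior can add *any* smooth compactly supported vector field to the limiting drift. At exponent $1/3$ the limit need not exist. More generally, when a step at flow time $l$ lasts $(1-l)^\alpha$, with $1<\alpha\le2$, the critical exponent is $(\alpha-1)/3$. As in Onsager's conjecture for fluids, the threshold comes from a cubic flux. We also determine its effect on the image returned by the geometric schedule.

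## 1. Introduction

In image restoration, an unknown image $x\in\mathbb R^n$ is estimated from a noisy observation $\omega$ of $\mathcal Ax$. The observation enters through a fidelity term such as $f(x)=\frac12|\mathcal Ax-\omega|^2$. Plug-and-play (PnP) methods [1] supply the missing prior information through a denoiser. PnP-Flow [2] builds this denoiser from a flow matching (FM) model and adds fresh noise before each call to it.

Jia et al. [3] proposed studying PnP-Flow through a stochastic differential equation (SDE), and used their SDE to motivate a geometric schedule, a Lipschitz penalty and an extrapolation step. They obtain the SDE by Taylor expanding the velocity field across one step. This requires the field to vary slowly on the scale of the injected noise.

For a rough prior there is no such separation of scales. The denoiser at noise level $\sigma$ resolves features of size $\sigma$, and one step also has length about $\sigma$. Reducing $\sigma$ only exposes finer features. This suggests a question: *how rough can the prior be before its fine structure changes the continuous limit, and what can the limit then be?*

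### 1.1. Our Contributions

- **Convergence above the threshold.** We prove that PnP-Flow has the expected limit for every bounded positive prior density with local Hölder exponent above $(\alpha-1)/3$. No convexity or differentiability of the prior is assumed (Theorem 3.1).
- **Arbitrary drifts below the threshold.** Priors just below this regularity produce any prescribed additional drift, for all admissible schedules at once. At the critical exponent, different schedules can have different limits (Theorem 3.2).
- **The mechanism.** We isolate a cubic flux that governs the limit, and compute it in closed form for two interacting waves (Lemmas 4.2 and 5.1).
- **The restored image.** We identify the law of the output under slow geometric annealing. Below exponent $1/3$, a prior arbitrarily close to the standard Gaussian can concentrate this output near any chosen image (Corollary 6.1).

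### 1.2. Additional Related Works

Martin et al. [2] prove that bounded PnP-Flow iterates converge under summable steps, without identifying the limit. Hurault [4] proves stationarity for a variant in which the denoiser level has a positive floor and the injected noise vanishes separately. The Gaussian-denoiser form of PnP-Flow used below appears in [4, 5]. Hyvärinen [6] observed that noising followed by half of a denoising step is the Langevin algorithm for the smoothed prior. The same observation predicts that full denoising targets the *square* of a smooth prior, so we do not claim the form of the smooth limit as new.

Euler schemes for SDEs with distributional drift are studied in [7, 8, 9]. To our knowledge, such results require drift regularity above $-1/2$, or smooth the drift on a scale much larger than one step. PnP-Flow smooths at exactly the scale of one step. For this scheme and gradient drifts, our results give convergence above regularity $-2/3$ and failure at $-2/3$. That exponent also bounds the range of the rough-path theory in [10]. Here the SDE itself remains well defined below it, and the discretization is what fails.

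Transport in an asymmetric potential without detailed balance is the ratchet effect [11]. The analogy with Onsager's exponent guided our proofs: compare the cubic flux estimate of Constantin, E and Titi [12] and the lacunary example of Eyink [13]. We also borrow correctors from homogenization and entropy production from hydrodynamic limits [14].

### 1.3. Organization

Section 2 fixes the setting and Section 3 states the main theorems. Section 4 reduces the limit to a cubic flux, and Section 5 constructs priors with a prescribed flux. Section 6 treats the geometric schedule.

## 2. Preliminaries

### 2.1. Flow Matching and Its Denoiser

A *prior* is a bounded, positive, locally Hölder probability density $p$ on $\mathbb R^n$. Let $Z_0\sim\mathcal N(0,I)$ and $Z_1\sim p$ be independent. The exact FM field and its denoiser are
$$u_l(y)=\mathbb E[Z_1-Z_0\mid(1-l)Z_0+lZ_1=y],\qquad D_l=\mathrm{Id}+(1-l)u_l .$$
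Write $\mathsf G_\sigma$ for convolution with $\mathcal N(0,\sigma^2I)$. Tweedie's formula gives
$$D_l(l\eta)=\eta+\sigma^2\nabla\log\mathsf G_\sigma p(\eta),\qquad \sigma=(1-l)/l. \tag{1}$$

### 2.2. PnP-Flow and Its Clocks

Let $f$ be smooth and bounded below. With independent $\xi_k\sim\mathcal N(0,I)$, PnP-Flow is
$$z_k=x_k-\gamma_k\nabla f(x_k),\qquad y_k=(1-l_k)\xi_k+l_kz_k,\qquad x_{k+1}=D_{l_k}(y_k). \tag{2}$$
Fix $\alpha\in[1,2]$ and $\kappa\ge0$, and set
$$\sigma_k=\frac{1-l_k}{l_k},\qquad \tau_k=(1-l_k)^\alpha,\qquad\gamma_k=\kappa\tau_k,\qquad t_k=\sum_{i<k}\tau_i .$$
Define $X(t)=x_k$ for $t_k\le t<t_{k+1}$. The clock of [3] is $\alpha=1$, and the diffusive clock is $\alpha=2$.

A schedule is *admissible* if $\sigma_k/2\le\sigma_{k+1}\le\sigma_k$ and $t_k\to\infty$. A finite stretch of a schedule can be extended by keeping $\sigma_k$ constant. A *vanishing family* is a sequence of runs with admissible schedules in which $\sigma_0\to0$ and $x_0$ converges in law. As in [3], the limit thus describes the late stage of the algorithm. We write $\Rightarrow$ for convergence in law, locally uniformly in time.

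### 2.3. The Candidate Limits

For $b\in C_c^\infty(\mathbb R^n;\mathbb R^n)$, let $X^b$ start from the limiting initial law and solve
$$\begin{aligned}dX&=(b-\kappa\nabla f)(X)\,dt&&\text{if }\alpha<2,\\ dX&=(\nabla\log p+b-\kappa\nabla f)(X)\,dt+dW&&\text{if }\alpha=2.\end{aligned}$$
Since $p$ need not be differentiable, the precise definition is through the generator
$$\mathcal L\psi=\mathbf 1_{\{\alpha=2\}}\frac{\operatorname{div}(p^2\nabla\psi)}{2p^2}+(b-\kappa\nabla f)\cdot\nabla\psi .$$

For $\alpha=2$ we use the following standard facts; see [15], [16, §8.11], [17, Theorem 4.4.1] and [18].

- On a torus, with $p\in C^{\beta'}$ and $0<\beta'<1$, the operator $\mathcal L$ generates a Feller diffusion with domain
$$\mathcal D=\{\psi\in C^{1,\beta'}:\operatorname{div}(p^2\nabla\psi)\text{ is continuous}\}.$$
In particular, $\mathcal D$ is uniformly dense in the continuous functions and the martingale problem is well posed.
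- The process stopped on leaving a ball depends only on the coefficients in that ball. This defines it on $\mathbb R^n$, where it has continuous positive transition densities.
- If $b=\nabla\Psi$, it is reversible for the finite measure $p^2e^{2\Psi-2\kappa f}dx$, and hence recurrent. By Girsanov's theorem it does not explode for any $b$ as above.

For $\alpha<2$ we take $\mathcal D=C^\infty$. The flow does not explode because $f$ is bounded below.

## 3. The Continuous Limit of PnP-Flow

Set
$$\beta_\alpha=\frac{\alpha-1}{3}.$$

**Theorem 3.1.** *Let $\alpha\in[1,2]$, and let the prior be locally $C^\beta$ for some $\beta>\beta_\alpha$. Then $X\Rightarrow X^0$ along every vanishing family.*

**Theorem 3.2.** *Let $\alpha\in(1,2]$. Fix a smooth prior $p_0$, a field $b\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ and $\delta>0$. For each statement below there is a compactly supported $\varphi$ with $\|\varphi\|_\infty\le\delta$ such that the prior $p\propto p_0e^\varphi$ satisfies it for all $f$ and $\kappa$.*

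*(a) $\varphi\in C^\beta$ for every $\beta<\beta_\alpha$, and $X\Rightarrow X^b$ along every vanishing family.*

*(b) $\varphi\in C^{\beta_\alpha}$, and there are two vanishing families of constant schedules along which $X\Rightarrow X^b$ and $X\Rightarrow X^0$, respectively.*

**Remark 1.** For a $C^\beta$ prior, the denoiser in (1) moves $\eta$ by $O(\sigma^{1+\beta})$. We show that the parts of this motion that are linear or quadratic in the roughness produce no additional transport. The cubic part has size $\sigma^{1+3\beta}$ and can produce transport. Comparing it with the time step $\sigma^\alpha$ gives $\beta_\alpha$.

**Remark 2.** Every $D_l$ is a gradient field, but $b$ need not be. For $1<\alpha<2$, the limit can therefore have limit cycles when $n\ge2$ and chaotic attractors when $n\ge3$.

**Remark 3.** On the clock $\alpha=1$ of [3], every prior in our class disappears from the limit, leaving the gradient flow of $\kappa f$. Correspondingly, the prior term $u_l(x)-x$ in the SDE of [3] tends to zero as $l\to1$.

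## 4. Flux and Convergence Analysis of PnP-Flow

### 4.1. Localization and Notation

Put $\eta_k=y_k/l_k$, and at noise level $\sigma$ define
$$V=\log\mathsf G_\sigma p,\qquad w=\sigma\nabla V,\qquad q=e^{2V}.$$
By (1) and (2), with $w$ taken at level $\sigma_k$,
$$\eta_{k+1}=T_k(\eta_k)+\sigma_{k+1}\xi_{k+1},\qquad T_k=\mathrm{Id}+\sigma_k(w+e_k),\qquad e_k=-\frac{\gamma_{k+1}}{\sigma_k}\nabla f\circ(\mathrm{Id}+\sigma_kw). \tag{3}$$

It suffices to prove convergence on a torus. To see this, fix a time horizon $T$. Choose a ball $B_R$ that contains the supports of $b$ and $\varphi$ and that the limit process is unlikely to leave before $T$. Multiply $\log p$ and $f$ by a cutoff equal to one on $B_{R+3}$. Regard them, and $b$, as functions on $\mathbb T=\mathbb R^n/(2\pi L\mathbb Z)^n$ for a large integer $L$.

On $B_{R+2}$, the original and periodic maps $T_k$ differ by $O(e^{-c/\sigma_k^2})$. Since $\sigma_{k+1}\ge\sigma_k/2$, the transition laws in (3) differ there by $o(\tau_k)$ in total variation. The two chains can thus be coupled to agree, with probability $1-o(1)$, until time $T$ or their exit from $B_{R+2}$. Convergence of the periodic chain makes this exit unlikely, and we then let $R\to\infty$.

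For the rest of this section we work on $\mathbb T$. We assume that $\log p\in C^{\beta'}$ for all $\beta'<\beta$, where $0<\beta\le\frac12$ and $\beta\ge\beta_\alpha$. Put
$$\varepsilon=\sigma^\beta,\qquad\theta=\sigma^{\alpha-1},\qquad\text{so that}\qquad\varepsilon^3\le\theta\le1 .$$
We use the scaled derivatives $\partial=\sigma\nabla$ and $\operatorname{Div}=\sigma\operatorname{div}$. For matrices, $(\operatorname{Div}M)_i=\sum_m\partial_mM_{im}$. Since $\partial q=2qw$,
$$\operatorname{Div}(qM)=q\operatorname{Div}M+2qMw. \tag{4}$$

We write $Y\lesssim Y'$ if $Y\le C_c\sigma^{-c}Y'$ for every $c>0$ and all small $\sigma$. We write $F=\mathcal O(Y)$ if $\|\partial^jF\|_\infty\lesssim Y$ for every $j\ge0$.

These classes multiply in the obvious way. They are preserved by $\partial$ and by convolution with kernels of bounded $L^1$ norm. They are also preserved by the Riesz transforms $\Delta^{-1}\nabla_i\nabla_m$, defined to vanish on constants. Indeed, these transforms commute with $\partial$ and are bounded on $L^r$ for $1<r<\infty$, while
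$$\|F\|_\infty\le C_r\sigma^{-n/r}(\|F\|_r+\|\partial F\|_r)\qquad(r>n).$$

**Lemma 4.1.** *We have $w=\mathcal O(\varepsilon)$, $w=\partial\mathsf G_\sigma\log p+\mathcal O(\varepsilon^2)$, and $\|q-p^2\|_\infty\lesssim\varepsilon$.*

*Proof.* Fix $x$ and put $h=\log p-\log p(x)$. Then $h$ is bounded and $|h(x+\sigma z)|\lesssim\varepsilon(1+|z|)$. Each $\partial^j\mathsf G_\sigma F(x)$ is the Gaussian average of $F(x+\sigma z)$ against a Hermite polynomial. Hence, at $x$, all scaled derivatives of $\mathsf G_\sigma h$ are $\lesssim\varepsilon$, and those of $\mathsf G_\sigma(e^h-1-h)$ are $\lesssim\varepsilon^2$. The claims follow by expanding
$$V=\log p(x)+\log\bigl(1+\mathsf G_\sigma h+\mathsf G_\sigma(e^h-1-h)\bigr).\qquad\square$$

### 4.2. An Almost Invariant Density

The Langevin heuristic suggests that $q$ is nearly invariant for (3). We correct it to second order in $\varepsilon$.

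Let $\mathsf Q,\mathsf B,\mathsf C$ be the Fourier multipliers whose symbols, at $\zeta=\sigma\times\text{frequency}$, are
$$\widehat{\mathsf Q}=\frac{1-e^{-|\zeta|^2/2}}{|\zeta|^2/2},\qquad\widehat{\mathsf B}=\frac{|\zeta|^2/2}{e^{|\zeta|^2/2}-1},\qquad\widehat{\mathsf C}=\frac{1-\widehat{\mathsf B}}{|\zeta|^2}.$$
They satisfy
$$\mathsf G_\sigma-I=\tfrac12\sigma^2\Delta\mathsf Q,\qquad\mathsf G_\sigma=\mathsf Q\mathsf B,\qquad\mathsf B=I+\sigma^2\Delta\mathsf C. \tag{5}$$
The operator $\mathsf Q$ is an average of Gaussian convolutions. Since $\widehat{\mathsf C}$ is a smooth even symbol of order $-2$, we have $\mathsf CF(x)=\int\mathsf c(z)F(x+\sigma z)\,dz$ for an even integrable kernel $\mathsf c$ with all absolute moments finite.

For scalar functions $F,F'$, define the vector field
$$\mathsf K(F,F')(x)=\int\mathsf c(z)\,z\int_0^1F(x+(t-1)\sigma z)\,F'(x+t\sigma z)\,dt\,dz .$$
The fundamental theorem of calculus in $t$ and the evenness of $\mathsf c$ give
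$$\operatorname{Div}\mathsf K(F,F')=F\,\mathsf CF'-F'\,\mathsf CF. \tag{6}$$
Now set $H_{im}=\mathsf C\partial_mw_i$ and $v=2\mathsf C\operatorname{Div}w$. For any vector field $J$, set
$$S_{im}=\tfrac12\delta_{im}\,w\cdot\mathsf Cw+\tfrac12\sum_j\mathsf K_m(w_j,\partial_iw_j),\qquad R(J)_{im}=J_m\mathsf Cw_i+\mathsf K_m(w_i,\operatorname{Div}J).$$
The product rule, (6) and the symmetry $\partial_iw_j=\partial_jw_i$ yield
$$\operatorname{Div}S=Hw,\qquad\operatorname{Div}R(J)=HJ+w\,\mathsf C\operatorname{Div}J. \tag{7}$$

Let $M=4R(w)-4S-w\otimes w$. By (7) and the Helmholtz decomposition,
$$\operatorname{Div}M=2vw-\operatorname{Div}(w\otimes w)=\partial P+\operatorname{Div}\Omega, \tag{8}$$
where
$$P=\Delta^{-1}\operatorname{div}\operatorname{div}M,\qquad\Omega_{im}=\Delta^{-1}\bigl(\nabla_m(\operatorname{div}M)_i-\nabla_i(\operatorname{div}M)_m\bigr).$$
The matrix $\Omega$ is antisymmetric. We have $H,v=\mathcal O(\varepsilon)$ and $S,M,P,\Omega=\mathcal O(\varepsilon^2)$.

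Finally, define the corrected density $\rho$ and the *cubic flux* $\Pi$ by
$$J_1=q\bigl[(1+v)w-\tfrac12\operatorname{Div}(w\otimes w)\bigr],\qquad\rho=q(1+P)+2\mathsf C\operatorname{Div}J_1,$$
$$\Pi=Pw+4Sw-2vHw+H\operatorname{Div}(w\otimes w)=\mathcal O(\varepsilon^3). \tag{9}$$

**Lemma 4.2.** *For small $\sigma$, the following hold.*

*(i) $\rho=q(1+v)+\mathcal O(\varepsilon^2)$ and $\sigma\,d\rho/d\sigma=\mathcal O(1)$. In particular, $\rho$ lies between positive constants.*

*(ii) Let $T=\mathrm{Id}+\sigma(w+e)$, where $e=\mathcal O(\theta)$ and $\|\partial e\|_\infty\to0$, as in (3). Then*
$$\mathsf G_\sigma T_\#\rho-\rho=\operatorname{Div}\mathcal O(\theta).$$

*(iii) $\rho w=qw+q\Pi+\operatorname{Div}\mathcal O(\varepsilon^2)$.*

*Proof.* (i) We have $\operatorname{Div}J_1=q\operatorname{Div}w+\mathcal O(\varepsilon^2)$. Moving $q$ through $\mathsf C$ costs another $\mathcal O(\varepsilon^2)$, because $\partial q=\mathcal O(\varepsilon)$ and $\mathsf c$ has a finite first moment. This gives the expansion.

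The heat equation gives $\sigma\,dV/d\sigma=\operatorname{Div}w+|w|^2=\mathcal O(\varepsilon)$. Applying $\sigma\,d/d\sigma$ to a dilation in $\mathsf C$ or $\mathsf K$ introduces one factor $z$ and one derivative $\partial$. The Riesz transforms do not depend on $\sigma$. Differentiating the definition of $\rho$ therefore proves the second claim.

(ii) Put $d=w+e$ and $T^t=\mathrm{Id}+t\sigma d$ for $0\le t\le1$. These maps are diffeomorphisms with Jacobian matrices near $I$, so pushing densities forward by them preserves the classes $\mathcal O$. Testing against smooth functions gives, for any tensor-valued density $F$,
$$T^t_\#F=F-\operatorname{Div}\int_0^tT^{t'}_\#(F\otimes d)\,dt' .$$
Using this identity three times, we get $T_\#\rho=\rho-\operatorname{Div}J$ with
$$J=\rho d-\tfrac12\operatorname{Div}(\rho\,d\otimes d)+\mathcal O((\varepsilon+\theta)^3)=J_1+\mathcal O(\theta).$$
The last equality uses (i) and $\varepsilon^3\le\theta$. By (5),
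$$\mathsf G_\sigma T_\#\rho-\rho=\mathsf Q\bigl[\tfrac12\sigma^2\Delta\rho-\mathsf B\operatorname{Div}J_1\bigr]+\operatorname{Div}\mathcal O(\theta).$$
The two terms $\sigma^2\Delta\mathsf C\operatorname{Div}J_1$ in the bracket cancel. By (8), what remains is
$$\operatorname{Div}\bigl[\tfrac12\partial(q(1+P))-J_1\bigr]=\operatorname{Div}\bigl[qPw-\tfrac12q\operatorname{Div}\Omega\bigr]=\operatorname{Div}[qPw+q\Omega w].$$
The last step uses (4) and $\operatorname{Div}\operatorname{Div}(q\Omega)=0$. The field $qPw+q\Omega w$ is $\mathcal O(\varepsilon^3)$, which proves (ii).

(iii) By (7),
$$\rho w=qw+qPw-2HJ_1+2\operatorname{Div}R(J_1).$$
By (4) and (7), $qHw=\operatorname{Div}(qS)-2qSw$. Substituting the definition of $J_1$ gives the exact identity
$$\rho w=qw+q\Pi+2\operatorname{Div}\bigl(R(J_1)-qS\bigr).\qquad\square$$

### 4.3. Entropy Estimate

We next show that the law of $\eta_k$ follows the fine oscillations of $\rho$.

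A *block at scale $s$* is an interval of indices $k_0\le k\le k_1$ on which $\sigma_k\in(s/2,s]$ and whose duration is bounded by a fixed constant. It has at most $Cs^{-\alpha}$ indices. Within a block we evaluate $\varepsilon$, $\theta$ and $\lesssim$ at $s$.

Condition on $x_{k_0}$, and let $\mu_k$ be the density of $\eta_k$. Write $\rho_k$ for $\rho$ at level $\sigma_k$, and set
$$g_k=\mu_k/\rho_k,\qquad I_k=\sigma_k\|\nabla g_k\|_{L^1},\qquad r_k=(\sigma_k-\sigma_{k+1})/s .$$
Note that $\sum_{k_0\le k<k_1}r_k\le1$.

**Lemma 4.3.** *Uniformly over blocks and over $x_{k_0}$, we have $s\sum_{k=k_0}^{k_1}I_k\lesssim1$.*

*Proof.* Let $\mathcal E_k=\int\mu_k\log g_k$. Since $\eta_{k_0}$ is Gaussian with covariance $\sigma_{k_0}^2I$, we have $\mathcal E_{k_0}\le C\log(1/s)$ and $I_{k_0}\le C$. Also $\mathcal E_k\ge-C$ by Jensen's inequality.

Fix $k<k_1$. Put $\hat\mu=(T_k)_\#\mu_k$, $\hat\rho=(T_k)_\#\rho_k$ and $\tilde\rho=\mathsf G_{\sigma_{k+1}}\hat\rho$. For $y\in\mathbb T$, let $\hat\mu_y$ be the probability measure on $\mathbb R^n$ proportional to
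$$\hat\mu(y+\sigma_{k+1}z)e^{-|z|^2/2}dz,$$
and define $\hat\rho_y$ in the same way. Relative entropy is invariant under the diffeomorphism $T_k$, so its chain rule gives
$$\mathcal R_k:=\mathcal E_k-\int\mu_{k+1}\log\frac{\mu_{k+1}}{\tilde\rho}=\int\mathrm{KL}(\hat\mu_y\,\|\,\hat\rho_y)\,\mu_{k+1}(y)\,dy .$$

The means of $\hat\mu_y$ and $\hat\rho_y$ differ by $\sigma_{k+1}\nabla\log(\mu_{k+1}/\tilde\rho)(y)$. The measures $\hat\rho_y$ are bounded by a constant times the standard Gaussian, so they are uniformly sub-Gaussian. By the Donsker–Varadhan inequality, the squared difference of the means is at most $C\,\mathrm{KL}(\hat\mu_y\|\hat\rho_y)$. Cauchy–Schwarz now yields
$$\sigma_{k+1}\|\nabla(\mu_{k+1}/\tilde\rho)\|_{L^1}\le C\sqrt{\mathcal R_k}.$$

Lemma 4.2(i)–(ii) and the heat equation give
$$\tilde\rho-\rho_{k+1}=\operatorname{Div}\mathcal O(\theta)+r_k\mathcal O(1).$$
Writing $g_{k+1}=(\mu_{k+1}/\tilde\rho)(\tilde\rho/\rho_{k+1})$, we obtain, for some $1\le\Lambda\lesssim1$,
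$$I_{k+1}\le C\sqrt{\mathcal R_k}+\Lambda(\theta+r_k).$$
The inequality $\log t\le t-1$ and an integration by parts also give
$$\mathcal E_{k+1}\le\mathcal E_k-\mathcal R_k+\int g_{k+1}(\tilde\rho-\rho_{k+1})\le\mathcal E_k-\mathcal R_k+\Lambda(\theta I_{k+1}+r_k).$$
Combining these two bounds with Young's inequality,
$$I_{k+1}^2\le C(\mathcal E_k-\mathcal E_{k+1})+C\Lambda^2(\theta^2+r_k).$$
Summation gives $\sum I_k^2\lesssim1+s^{-\alpha}\theta^2$. Hence
$$\Bigl(\sum I_k\Bigr)^2\lesssim s^{-\alpha}+s^{-2\alpha}\theta^2\le2s^{-2}.\qquad\square$$

### 4.4. The Cubic Flux Determines the Limit

**Proposition 4.4.** *Suppose that, along the noise levels used by a vanishing family,*
$$\Pi=\theta\,(b+o(1))+\operatorname{Div}F,\qquad\|F\|_\infty\lesssim\varepsilon^{5/2}, \tag{10}$$
*where $o(1)$ is uniform on $\mathbb T$. Then $X\Rightarrow X^b$.*

*Proof.* Since $\|Fw\|_\infty\lesssim\varepsilon^{7/2}$, we have $Fw=o(\theta)$. Lemma 4.2(iii) and (4) then give
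$$\rho w=\tfrac12\partial q+\theta(\rho b+o(1))+\operatorname{Div}F',\qquad\|F'\|_\infty\lesssim\varepsilon^2. \tag{11}$$

Fix $\psi\in\mathcal D$, taking $\beta'=\beta/2$ in the definition of $\mathcal D$, and consider a block at scale $s$. Call a one-step error *negligible* if it is $O(s^c(s^\alpha+sI_k+r_k))$ for some fixed $c>0$. By Lemma 4.3, negligible errors sum to $O(s^{c/2})$ over the block.

Let $\bar\psi=\mathsf G_{\varepsilon^{1/4}}\psi$. Its derivatives up to order three are $O(\varepsilon^{-1/2})$, and $\|\bar\psi-\psi\|_{C^1}=O(s^c)$ for some $c>0$. Write $\sigma=\sigma_k$. Taylor's formula in (3) gives, up to a negligible error,
$$\mathbb E[\bar\psi(\eta_{k+1})-\bar\psi(\eta_k)]=\int g_k\rho\Bigl[\sigma w\cdot\nabla\bar\psi-\kappa\sigma^\alpha\nabla f\cdot\nabla\bar\psi+\tfrac12\sigma^2\Delta\bar\psi\Bigr].$$
Indeed, the Taylor remainder is $\lesssim\varepsilon^{-1/2}(s^2\varepsilon^2+s^{2\alpha}+s^3)$, and $\varepsilon^{-1/2}\le s^{-1/4}$.

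Now insert (11). After integration by parts, the term containing $F'$ is $\lesssim s\varepsilon^2(I_k+s\varepsilon^{-1/2})$. Replacing $\rho$ by $q$ in the Laplacian term costs $\lesssim s^2\varepsilon^{1/2}$. Both errors are negligible, and we are left with
$$\sigma^\alpha\int\mu_k\,(b-\kappa\nabla f)\cdot\nabla\psi+o(\sigma^\alpha)-\frac{\sigma^2}{2}\int\nabla g_k\cdot q\nabla\bar\psi .$$
In the last term we may replace $q\nabla\bar\psi$ by the Hölder field $Y=p^2\nabla\psi$, at a cost $O(s^c\cdot sI_k)$. There are two cases.

- If $\alpha=2$, integration by parts turns this term into $\sigma^2\int\mu_k\operatorname{div}Y/(2p^2)$, up to a negligible error.
- If $\alpha<2$, mollify $Y$ at scale $s^{(2-\alpha)/2}$, which again has negligible cost. Integration by parts then bounds the term by $Cs^{\alpha+(2-\alpha)/2}$, which is negligible.

In both cases the expected increment is $\tau_k\mathbb E\mathcal L\psi(\eta_k)+o(\tau_k)$ plus a negligible error.

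Both $\eta_k-x_k$ and $x_{k+1}-\eta_k$ are $O(s)$ in mean, and $\mathcal L\psi$ is uniformly continuous. Summing over the block therefore gives
$$\Bigl|\mathbb E\Bigl[\psi(x_{k_1+1})-\psi(x_{k_0})-\sum_{k=k_0}^{k_1}\tau_k\mathcal L\psi(x_k)\Bigm|x_{k_0}\Bigr]\Bigr|\le Cs^c+o(1)\sum_{k=k_0}^{k_1}\tau_k .$$
Any interval of bounded duration splits into blocks at the scales $2^{-i}\sigma_0$, with at most one block per scale. Consequently,
$$\mathbb E\Bigl[\psi(x_m)-\psi(x_k)-\sum_{i=k}^{m-1}\tau_i\mathcal L\psi(x_i)\Bigm|x_k=x\Bigr]\longrightarrow0, \tag{12}$$
uniformly in $x$ and in $k\le m$ with $t_m-t_k$ bounded.

For continuous $\psi$, approximate $\psi$ and $\psi^2$ uniformly by elements of $\mathcal D$. Then (12) shows that $\mathbb E[(\psi(x_m)-\psi(x_k))^2\mid x_k]$ is uniformly small when $t_m-t_k$ and $\sigma_0$ are small. The strong Markov property and Aldous's criterion give tightness in the Skorokhod space. By (12), every limit point solves the martingale problem for $\mathcal L$, so it is $X^b$. This process has continuous paths, so the convergence is locally uniform. $\square$

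*Proof of Theorem 3.1.* We may assume $\beta\le\frac12$. Since $3\beta>\alpha-1$, (9) gives $\Pi=o(\theta)$. Apply Proposition 4.4 with $b=0$ and $F=0$. $\square$

## 5. Priors with a Prescribed Drift

### 5.1. The Flux of Two Waves

**Lemma 5.1.** *Let $V=A_1\cos(Nx_i)+A_2\sin(2Nx_i)$, and put $r=\sigma N$. The mean of the field $\Pi$ built from $w=\partial V$ points along the $i$-th axis and equals*
$$\langle\Pi\rangle=A_1^2A_2\,\frac{r^5}{4\cosh(r^2/2)} .$$

*Proof.* Only the $i$-th component of $\Pi$ is nonzero. Write primes for $\partial_i$, and identify $w,H,S$ with $w_i,H_{ii},S_{ii}$. Then $H=v/2$. Equations (7) and (8) give $S'=vw/2$ and $P=4S-w^2+\text{const}$. Thus
$$\Pi=(8S-w^2+\text{const})\,w-v^2w+\tfrac12v(w^2)' .$$
Set $U=2V+v=2\mathsf BV$. Integrating by parts and using $\langle V'\rangle=\langle V^2V'\rangle=0$, we get
$$\langle\Pi\rangle=-\langle U^2V'\rangle-\tfrac12\langle U'(V')^2\rangle .$$
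With $z=e^{r^2/2}$, we have
$$U=m_1A_1\cos(Nx_i)+m_2A_2\sin(2Nx_i),\qquad m_1=\frac{r^2}{z-1},\qquad m_2=\frac{4r^2}{z^4-1}.$$
Averaging the trigonometric products gives
$$\langle\Pi\rangle=\tfrac14A_1^2A_2\bigl[2rm_1(m_2-m_1)+r^3(2m_1+m_2)\bigr].$$
The bracket equals
$$\frac{2r^5(z^4-z^3-z^2+z)}{(z-1)(z^4-1)}=\frac{2r^5z}{z^2+1}=\frac{r^5}{\cosh(r^2/2)}.\qquad\square$$

Gaussian smoothing multiplies $A_1^2A_2$ by $e^{-3r^2}$. The relevant coefficient is therefore
$$\Gamma(r)=\frac{r^5e^{-3r^2}}{4\cosh(r^2/2)}>0 .$$

### 5.2. The Construction

*Proof of Theorem 3.2.* Take $\beta=\beta_\alpha$, so that $\theta=\varepsilon^3$. Choose $\chi\in C_c^\infty$ equal to one on the support of $b$, and set
$$\varphi(x)=\sum_{j\ge j_0}a_j\sum_{i=1}^n\bigl[\chi(x)\cos(N_jx_i)+b_i(x)\sin(2N_jx_i)\bigr].$$

**Step 1: frequencies and amplitudes.** For (a), choose integers $N_j\in[e^{\sqrt j},e^{\sqrt{j+1/2}}]$ successively, subject to
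$$|mN_j-y|\ge e^{\sqrt j}j^{-4}. \tag{13}$$
Here $m$ ranges over $1,\dots,6$, and $y$ ranges over sums of at most two numbers from $\{\pm N_{j'},\pm2N_{j'}:j'<j\}$, with repetition allowed. These $O(j^2)$ conditions exclude $O(e^{\sqrt j}j^{-2})$ integers. The interval has length of order $e^{\sqrt j}j^{-1/2}$, so the choice is possible when $j_0$ is large. Note that $N_{j+1}/N_j\to1$. Define
$$a_j^3=\frac{N_j^{1-\alpha}\log(N_{j+1}/N_j)}{\int_0^\infty r^{-\alpha}\Gamma(r)\,dr}.$$
For every $\beta'<\beta$ we have $\sum a_jN_j^{\beta'}<\infty$, and hence $\varphi\in C^{\beta'}$.

For (b), take $N_j=2^{2^j}$ and $a_j^3=N_j^{1-\alpha}/\Gamma(1)$. The series is lacunary with amplitudes proportional to $N_j^{-\beta}$, so $\varphi\in C^\beta$. For large $j_0$, the left side of (13) is now at least $N_j/2$.

In both cases $a_j\le CN_j^{-\beta}$, and increasing $j_0$ makes $\|\varphi\|_\infty\le\delta$. Only $O(\log^2N)$ of the frequencies lie below $N$. We now pass to the torus of Section 4.1, where $\log p-\varphi$ is smooth.

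**Step 2: the active frequencies.** Call $j$ *active* if
$$\sigma^{\beta/2}\le\sigma N_j\le\sigma^{-\beta/2}.$$
Write the active part of $\varphi$ as $\sum_\nu A_\nu(x)e^{\mathrm i\nu\cdot x}$. Each $\nu$ is $\pm N_j$ or $\pm2N_j$ times a coordinate vector. Each $A_\nu$ is $a_j$ times one of finitely many smooth functions.

For smooth $A$, replacing $A(x+\sigma z)$ by $A(x)$ in the Gaussian average gives, uniformly in $\nu$,
$$\partial\mathsf G_\sigma(Ae^{\mathrm i\nu\cdot x})=\mathrm i\sigma\nu\,e^{-\sigma^2|\nu|^2/2}Ae^{\mathrm i\nu\cdot x}+\mathcal O(\sigma).$$
The inactive low frequencies contribute $\mathcal O(\varepsilon\sigma^{\beta(1-\beta)/2})$ to the sum of these main terms. The inactive high frequencies contribute less than any power of $\sigma$. By Lemma 4.1, for some $c>0$,
$$w=w^*+\mathcal O(\varepsilon\sigma^c),\qquad w^*=\sum_\nu\mathrm i\sigma\nu\,e^{-\sigma^2|\nu|^2/2}A_\nu e^{\mathrm i\nu\cdot x}.$$

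The formulas of Section 4.2 express $\Pi$ as a trilinear form evaluated at $(w,w,w)$. This form makes sense for arbitrary vector fields and respects the classes $\mathcal O$. Replacing $w$ by $w^*$ therefore changes $\Pi$ by $o(\theta)$.

On plane waves with frequencies $\nu_1,\nu_2,\nu_3$, the form acts through a symbol evaluated at $(\sigma\nu_1,\sigma\nu_2,\sigma\nu_3)$. The symbol is independent of $\sigma$ and grows at most polynomially. Its only nonsmooth factor is the Riesz symbol in $P$, which is homogeneous of degree zero in the sum of two frequencies.

Expand each $A_\nu$ in a Fourier series and discard its modes above $\sigma^{-1/2}$. The error is smaller than any power of $\sigma$. We obtain $\Pi$, up to $o(\theta)$, as a finite sum of plane waves. The absolute values of their coefficients sum to $\lesssim\varepsilon^3$, because $a_j\sigma N_j\le C\varepsilon(\sigma N_j)^{1-\beta}$ and the Gaussian factors absorb the growth of the symbol.

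**Step 3: nonresonant triples.** Call an active triple *resonant* if it is a permutation of $\pm(N_j,N_j,-2N_j)$ along one axis. Every other active triple satisfies
$$|\sigma(\nu_1+\nu_2+\nu_3)|^{-1}\lesssim\sigma^{-\beta/2}. \tag{14}$$
If the three frequencies do not share an axis, some axis carries exactly one of them, and (14) follows. Otherwise, let $j$ be the largest index present. If the total coefficient of $N_j$ is nonzero, the separation in Step 1 gives (14). If it is zero and the triple is not resonant, two frequencies cancel and the sum is the third.

Since $\beta\le\frac13$, frequency shifts of size $O(\sigma^{-1/2})$ preserve (14). For a constant vector $a$ and $\nu\ne0$,
$$a\,e^{\mathrm i\nu\cdot x}=\operatorname{Div}\Bigl(\frac{a\otimes\sigma\nu}{\mathrm i|\sigma\nu|^2}\,e^{\mathrm i\nu\cdot x}\Bigr).$$
The nonresonant triples therefore sum to $\operatorname{Div}F$, where $\|F\|_\infty\lesssim\varepsilon^3\sigma^{-\beta/2}=\varepsilon^{5/2}$.

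**Step 4: resonant triples.** In a resonant triple, each scaled sum of two frequencies has size at least $\sigma^{\beta/2}$. The shifts from the amplitudes thus change the symbol by $O(\sigma^{1/2-\beta/2})$ times a polynomial factor. We may therefore treat the amplitudes as constants, with total error $o(\theta)$.

For each active $j$ and each axis $i$, the resonant terms then add up to the mean in Lemma 5.1 with
$$A_1=a_j\chi(x)e^{-r^2/2},\qquad A_2=a_jb_i(x)e^{-2r^2},\qquad r=\sigma N_j .$$
Since $\chi^2b=b$, we conclude that
$$\Pi=b\sum_{j\text{ active}}a_j^3\,\Gamma(\sigma N_j)+\operatorname{Div}F+o(\theta). \tag{15}$$

**Step 5: the limit.** In case (a),
$$\frac1\theta\sum_{j\text{ active}}a_j^3\Gamma(\sigma N_j)=\frac{\sum_{j\text{ active}}(\sigma N_j)^{1-\alpha}\Gamma(\sigma N_j)\log(N_{j+1}/N_j)}{\int_0^\infty r^{-\alpha}\Gamma(r)\,dr}\longrightarrow1 .$$
Indeed, the numerator is a Riemann sum in $\log r$. Its mesh tends to zero, its range exhausts the line, and its integrand decays at least exponentially at both ends. Thus (10) holds as $\sigma\to0$, and Proposition 4.4 proves (a).

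In case (b), only $j$ is active at $\sigma=N_j^{-1}$, and the sum in (15) equals $\theta$. At $\sigma=N_j^{-3/2}$ no index is active. Proposition 4.4 gives the limits $X^b$ and $X^0$ along these two families of constant schedules. $\square$

## 6. The Restored Image under the Geometric Schedule

We now run the geometric schedule of [3] from start to finish, with the data step scaled to the diffusive clock.

**Corollary 6.1.** *Let $p\propto e^{-|x|^2/2+\varphi}$, with $\varphi$ Hölder and compactly supported. Let $f(x)=\frac12|\mathcal Ax-\omega|^2$, with $\mathcal A$ linear and $\kappa\|\mathcal A\|^2\le2$. Run (2) with $l_k=1-\lambda^k$ and $\gamma_k=\kappa\lambda^{2k}$, where $0<\lambda<1$. Then $x_k$ converges almost surely to a limit $x_\infty$. As $\lambda\uparrow1$, the following hold.*

*(i) If $\varphi\in C^\beta$ for some $\beta>1/3$, the law of $x_\infty$ converges weakly to the probability measure proportional to $p^2e^{-2\kappa f}$.*

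*(ii) For every $\Psi\in C_c^\infty$ and $\delta>0$, there is such a $\varphi$, with $\|\varphi\|_\infty\le\delta$ and $\varphi\in C^\beta$ for all $\beta<1/3$, for which the limiting law is proportional to $p^2e^{2\Psi-2\kappa f}$.*

Taking $\Psi$ to be a tall bump puts as much of the limiting mass as we wish in any prescribed ball.

*Proof.* We first bound second moments uniformly in $k\ge1$ and $\lambda$. Suppose $\varphi$ is supported in $B_R$, and let $\mathcal W(x)=(|x|-R)_+^2$. Put
$$h_k^2=\frac{\sigma_k^2}{1+\sigma_k^2}\in[\lambda^{2k},2\lambda^{2k}],\qquad m=(1-h_k^2)\eta_k .$$
The point $x_{k+1}$ is the mean of $\mathcal N(m,h_k^2I)$ tilted by $e^\varphi$. With $d=(|m|-R)_+$ and $Z\sim\mathcal N(0,I)$, it follows that
$$|x_{k+1}-m|\le Ch_k\,\mathbb E\bigl[|Z|\mathbf 1_{\{|Z|\ge d/h_k\}}\bigr]\le C\min(h_k,h_k^2/d).$$
Hence $\mathcal W(x_{k+1})\le\mathcal W(m)+Ch_k^2$. The function $\mathcal W$ is convex, vanishes at $0$ and has a $2$-Lipschitz gradient. Therefore
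$$\mathbb E[\mathcal W(m)\mid x_k]\le(1-h_k^2)\mathcal W(z_k)+nh_k^2 .$$
Also $|z_k|\le|x_k|+Ch_k^2$, so $\mathcal W(z_k)\le(1+h_k^2/2)\mathcal W(x_k)+Ch_k^2$. Together these give
$$\mathbb E\mathcal W(x_{k+1})\le(1-h_k^2/2)\,\mathbb E\mathcal W(x_k)+Ch_k^2 .$$
Since $l_0=0$, the point $x_1$ is the mean of $p$. Thus $\mathbb E|x_k|^2\le C$ for all $k\ge1$. It follows that $\mathbb E|x_{k+1}-x_k|\le C\lambda^k$, which proves almost sure convergence.

Fix $T>0$. Choose $k_1$ with $\lambda^{k_1}\le(1-\lambda)^2$, so that $\mathbb E|x_{k_1}-x_\infty|\to0$. For $\lambda$ near one, let $k_0$ be the largest index with $\sum_{k_0\le k<k_1}\lambda^{2k}\ge T$. Then
$$\lambda^{2k_0+2}\le\lambda^{2k_1}+T(1-\lambda^2)\longrightarrow0 .$$
The stretch from $k_0$ to $k_1$ has duration $T+o(1)$. Along a subsequence on which $x_{k_0}$ converges in law, these stretches extend to a vanishing family.

Apply Theorem 3.1 in case (i), and Theorem 3.2(a) with $b=\nabla\Psi$ in case (ii). Every weak limit point of the law of $x_\infty$ is then the time-$T$ law of the limiting diffusion, started from a law with second moment at most $C$. This holds for every $T$.

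The diffusion has continuous positive transition densities, and the stated probability measure is invariant for it. By Doob's theorem it converges to this measure in total variation from every point. By Dini's theorem the convergence is uniform on compact sets. Letting $T\to\infty$ completes the proof. $\square$

## 7. Conclusion

For the exact FM field, the continuous limit of PnP-Flow has a sharp regularity threshold, equal to $1/3$ on the diffusive clock. Above it, the cubic flux vanishes and the expected limit holds. Below it, arbitrarily small oscillations of the prior can dictate both the limiting dynamics and the law of the restored image.

Our results concern the independent coupling, positive densities and a fixed dimension. They do not measure the size of the effect for trained networks. Three questions remain open: 1) how the extrapolation step of [3] changes the coefficient $\Gamma$; 2) whether singular priors produce arbitrary drifts on the clock $\alpha=1$; and 3) how strong a Jacobian penalty is needed to suppress the flux.
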